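# The Exact Rate of Gaussian Approximation for $\ell_p$-Statistics in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the $\ell_p$-norm of a normalized sum of $n$ independent sub-Gaussian vectors is approximated in law by the $\ell_p$-norm of a Gaussian vector. For every fixed $p\in[1,\infty)$ and every covariance matrix of rank $r$, the Kolmogorov distance is $O(n^{-1/2}+r/n)$. The bound has no logarithmic factor and does not depend on the ambient dimension, the variances or the correlations. A matching lower bound holds for all $r\le n$. The proof places the indicator of an $\ell_p$-ball between two band-limited functions, and shows that the sum nearly matches the Gaussian law on polynomials of degree proportional to $n$.

**Keywords:** Berry–Esseen bound; Gaussian approximation; $\ell_p$-norm; anti-concentration; band-limited approximation.

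## 1 Introduction

Consider independent mean-zero random vectors $X_1,\dots,X_n$ in $\mathbb R^d$ whose average covariance $\Sigma_n=n^{-1}\sum_i\mathrm E[X_iX_i']$ has rank $r\ge1$. For $p\in[1,\infty)$, the $\ell_p$-statistic and its Gaussian proxy are
$$T_{n,p}=\Big\|\frac1{\sqrt n}\sum_{i=1}^nX_i\Big\|_p,\qquad \widetilde T_{n,p}=\|G\|_p,\quad G\sim N(0,\Sigma_n).$$
We study the distance
$$\varrho_{n,p}=\sup_{t\ge0}\big|\mathrm P(T_{n,p}\le t)-\mathrm P(\widetilde T_{n,p}\le t)\big|,$$
which controls the accuracy of tests and confidence sets calibrated by Gaussian simulation.

For bounded $r$, the multivariate Berry–Esseen theorem gives the rate $n^{-1/2}$ (Bentkus, 2005). For $p=2$, the symmetry of the ball permits faster rates, with constants that depend on the covariance (Esseen, 1945; Götze and Zaitsev, 2014).

For growing $r$, the main theorem of Giessing and Fan (2020, Theorem 1(i)) states that sub-Gaussian data satisfy
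$$\varrho_{n,p}\lesssim p^{3/2}\sqrt{\log d}\;\frac{\sigma_{\max}}{\sigma_{\min}}\;\frac{r^{1/(2p)}}{n^{1/6}},\tag{1}$$
where $\sigma_{\max}^2$ and $\sigma_{\min}^2$ are the extreme coordinate variances. The conditions of Giessing and Fan (2023) require $d^3=o(n)$ when $p$ is fixed and $\Sigma_n=I_d$. The best published bound we know for general $p$ and arbitrary covariance is $r/\sqrt n$. It follows from the sharp inequality for convex sets of Zhilova (2026a).

More is known for two special exponents. For $p=2$ and $\Sigma_n=I_d$, Fang and Koike (2024) obtain $n^{-1/8}+(d/n)^{1/6}$ and show that $d=o(n)$ is necessary. Zhilova (2026b) obtains $\sqrt{r/n}$ over all ellipsoids, and proves that this is sharp for sub-Gaussian data when the center is arbitrary. Naumov et al. (2026) give bounds of order $1/n$ for Euclidean balls with explicit dependence on the spectrum. These results rely on the quadratic form of the statistic. For $p=\infty$, which we do not treat, see Chernozhukov et al. (2026) and Lopes and Masini (2026).

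Our main contribution is the worst-case order of $\varrho_{n,p}$ over sub-Gaussian samples of rank $r$. For every fixed $p\in[1,\infty)$ it is
$$\min\Big\{1,\ \frac1{\sqrt n}+\frac rn\Big\}.$$
The classical rate $n^{-1/2}$ therefore persists up to rank $\sqrt n$, where the convex-set bound is already trivial. The result includes the non-smooth exponents $1\le p<2$. It improves (1) for $p\le3$. For $p>3$, our lower bound shows that (1) cannot hold as stated, and our upper bound replaces it.

The proof has three parts.

1. We compare the sum with a Gaussian vector on even polynomials of degree up to a multiple of $n$. This is a bound on the low-degree likelihood ratio, a quantity studied for central limit theorems by De and Kunisky (2026).
2. We prove a dimension-free anti-concentration inequality for $\ell_p$-norms relative to their gradient. Inequalities of this form for polynomials are due to Kane (2011).
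3. We construct band-limited upper and lower approximations to the indicator of an $\ell_p$-ball. Such smoothing goes back to Esseen (1945), and its combination with moment matching is familiar from Bazzi (2009) and Diakonikolas et al. (2010). The main new step is a construction from two noisy observations, the second adapted to the first. Adaptive Gaussian observations also underlie stochastic localization (Eldan, 2013).

*Organization.* Section 2 states the upper and lower bounds, Section 3 applies them to bootstrap tests, and Section 4 lists what remains open. Appendix A states the technical results and Appendix B contains all proofs.

*Notation.* We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. The standard Gaussian measure on any Euclidean space is $\gamma$, its density is $\phi$, and $Z\sim N(0,I_r)$. Constants $c,C>0$ may change from line to line. They depend only on $p$, on the constant $K$ below, and on any displayed subscripts. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$.

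## 2 Theoretical analysis

### 2.1 Assumptions

**Assumption 1 (Sub-Gaussian).** $\|u'X_i\|_{\psi_2}\le K(u'\Sigma_nu)^{1/2}$ for all $u\in\mathbb R^d$ and all $i$.

**Assumption 2 (Sub-exponential).** $\|u'X_i\|_{\psi_1}\le K(u'\Sigma_nu)^{1/2}$ for all $u\in\mathbb R^d$ and all $i$.

Here $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$ are the usual Orlicz norms. For summands with a common covariance, these are Assumptions 1 and 2 of Giessing and Fan (2020). For unequal covariances, we normalize by the average covariance, whereas they normalize by the individual ones.

Write $\Sigma_n=AA'$ with $A\in\mathbb R^{d\times r}$, and put $Y_i=A^+X_i$, where $A^+$ is the pseudo-inverse. Then $X_i=AY_i$ almost surely, and $S=n^{-1/2}\sum_iY_i$ has covariance $I_r$. The multivariate skewness of the sample is
$$b_n=\Big\|\frac1n\sum_{i=1}^n\mathrm E[Y_i^{\otimes3}]\Big\|_{HS}^2 .$$

### 2.2 Gaussian approximation

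**Theorem 1 (Gaussian approximation).** *Let $p\in[1,\infty)$.*

*(i) Under Assumption 1,*
$$\varrho_{n,p}\lesssim\frac1{\sqrt n}+\frac rn .$$

*(ii) Under Assumption 2,*
$$\varrho_{n,p}\lesssim\frac1{\sqrt n}+\frac{r+b_n}n .$$

**Remark 1.** The dimension $d$ is unrestricted, and the variances may be arbitrarily unequal. In (ii), $b_n=0$ for symmetric data. In general $b_n\lesssim r^{3/2}$, because $\|\mathrm EY_i^{\otimes3}\|_{HS}^2=\mathrm E(Y_i\cdot\widetilde Y_i)^3\lesssim\mathrm E|Y_i|^3$ for an independent copy $\widetilde Y_i$.

### 2.3 Optimality

**Theorem 2 (Lower bounds).** *Let $p\in[1,\infty)$ and $n,r\ge1$. Each of the following holds for some i.i.d. sample in $\mathbb R^r$ that satisfies Assumption 1 with $K=2$.*

*(i) $\Sigma_n=I_r$ and $\varrho_{n,p}\ge c\min\{1,r/n\}$.*

*(ii) $\Sigma_n$ has rank $r$ and $\varrho_{n,p}\ge cn^{-1/2}$.*

Thus neither term in Theorem 1(i) can be reduced. Part (i) quantifies, for all $p$, the scale-mixture example of Fang and Koike (2024, Proposition 3.1).

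**Remark 2.** Take $d=r=n$ and $p>3$ in Theorem 2(i). The right side of (1) tends to zero while $\varrho_{n,p}\ge c$, so (1) fails for these exponents. The anti-concentration inequality used to derive (1) asserts relative fluctuations of $\|Z\|_p$ of order at least $r^{-1/(2p)}$. Their actual order is $r^{-1/2}$.

## 3 Application: Bootstrap tests for a mean vector

Let $\widehat\Sigma_n$ be a positive semi-definite estimate whose range lies in that of $\Sigma_n$. The Gaussian parametric bootstrap of Giessing and Fan (2020) draws $G^*\sim N(0,\widehat\Sigma_n)$ given the data $X$ and sets $T^*_{n,p}=\|G^*\|_p$. The hypothesis of a zero mean is rejected when $T_{n,p}$ exceeds the conditional $(1-\alpha)$-quantile $c^*(1-\alpha)$ of $T^*_{n,p}$. Put $\widehat\Delta=\|A^+\widehat\Sigma_n(A^+)'-I_r\|_{HS}$.

**Corollary 1 (Bootstrap consistency and size).** *Under Assumption 1,*
$$\sup_{t\ge0}\big|\mathrm P(T_{n,p}\le t)-\mathrm P(T^*_{n,p}\le t\mid X)\big|\lesssim\frac1{\sqrt n}+\frac rn+\widehat\Delta,$$
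$$\sup_{\alpha\in(0,1)}\big|\mathrm P\big(T_{n,p}>c^*(1-\alpha)\big)-\alpha\big|\lesssim\frac1{\sqrt n}+\frac rn+\inf_{\eta>0}\big\{\eta+\mathrm P(\widehat\Delta>\eta)\big\}.$$

We make no claim of optimality for the terms involving $\widehat\Delta$.

## 4 Conclusion

For sub-Gaussian data and fixed $p<\infty$, Theorems 1 and 2 determine the worst-case Gaussian approximation error at every rank and sample size. We have not tracked the dependence of the constants on $p$, so the regime $p\ge\log d$ is not covered. The proof uses exponential moments and does not reach data with only finitely many moments. We also do not know whether $b_n$ is needed in Theorem 1(ii).

## Appendix A: Additional results and technical lemmas

Let $a_j$ be the rows of $A$, and set
$$\psi(t)=|t|^p,\qquad F(x)=\sum_j\psi(a_j\cdot x),\quad x\in\mathbb R^r.$$
Then $F^{1/p}$ is a norm, $T_{n,p}^p=F(S)$, and $\widetilde T_{n,p}^p$ has the law of $F(Z)$. For $p=1$, we read $\psi'=\operatorname{sgn}$.

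Besides Prékopa's theorem, Anderson's inequality and Gaussian concentration, we use four standard facts.

- **(F1)** If a probability measure $\nu$ has a log-concave density with respect to $\gamma$, then $\mathrm{Var}_\nu f\le\mathrm E_\nu|\nabla f|^2$, and $\|f-\mathrm E_\nu f\|_{L^q(\nu)}\le C\sqrt q\,\|\nabla f\|_{L^q(\nu)}$ for $q\ge1$ (Pisier, 1986; Caffarelli, 2000).
- **(F2)** A polynomial $P$ of degree $k$ satisfies $\|P\|_{L^q(\gamma)}\le(q-1)^{k/2}\|P\|_{L^2(\gamma)}$ for $q\ge2$.
- **(F3)** The total variation distance between $Z$ and $Z+h$ is at most $|h|$.
- **(F4)** An even log-concave density on $\mathbb R$ with variance $\sigma^2$ has maximum $\asymp1/\sigma$. It is at least half its maximum on $[-c\sigma,c\sigma]$, and its $q$th absolute moment is at most $C_q\sigma^q$ for $q\ge0$.

Let $\mathcal E(\Omega)$ be the class of continuous functions of polynomial growth whose Fourier transform is supported in the ball $\{|\zeta|\le\Omega\}$. Radii add under multiplication. If $h_\theta\in\mathcal E(\Omega)$ and $\int|h_\theta|\,d\theta$ has polynomial growth, then $\int h_\theta\,d\theta\in\mathcal E(\Omega)$. Indeed, membership is equivalent to $h=h*\kappa$ everywhere for all Schwartz $\kappa$ with $\hat\kappa=1$ near the ball, and Fubini's theorem preserves this identity.

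### A.1 Comparison on polynomials and band-limited functions

Put $\delta_0=(r+b_n)/n$.

**Proposition 1.** *Under Assumption 2 there is $c>0$ such that, if $\delta_0\le c$, every even polynomial $P$ of degree at most $cn$ satisfies*
$$|\mathrm EP(S)-\mathrm EP(Z)|\lesssim\delta_0\|P\|_{L^2(\gamma)}.$$

**Proposition 2.** *Under Assumption 2 there is $c_1>0$ with the following property. If $\delta_0\le c_1$, $H\in\mathcal E(c_1\sqrt n)$ is even, and $|H(x)|\le M(n+|x|)^m$ for some $M>0$ and $m\in\mathbb N$, then*
$$|\mathrm EH(S)-\mathrm EH(Z)|\le C\delta_0\|H\|_{L^2(\gamma)}+C_mM/n.$$

**Lemma 1.** *Under Assumption 1, $b_n\lesssim r$.*

Lemma 1 follows quickly from a coupling of Hua et al. (2026). Chen and Sanz-Alonso (2026) use the same coupling to study moment tensors.

### A.2 Anti-concentration inequalities

In Sections A.2 and A.3 we assume $r>k$, where $k=\lceil4p\rceil+2$.

**Proposition 3.** *For all $y,\tau>0$ and $h\in\mathbb R^r$:*

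*(i)* $\displaystyle \mathrm E\Big[1\wedge\frac{\tau^2|\nabla F(Z)|^2}{(F(Z)-y)^2}\Big]\lesssim\tau$;

*(ii)* $\mathrm P\big(|F(Z)-y|\le10\,|F(Z+h)-F(Z)|\big)\lesssim|h|$.

### A.3 Smoothing inequalities

Fix $y>0$ and $\Omega\ge\sqrt r$, and put
$$\tau=1/\Omega,\qquad\varepsilon=\sqrt r/\Omega,\qquad\delta=\tau+\varepsilon^2 .$$

**Proposition 4.** *There are even functions $H^\pm\in\mathcal E(C\Omega)$ with $H^-\le\mathbf 1\{F\le y\}\le H^+$ everywhere and*
$$\mathrm E(H^+-H^-)(Z)\lesssim\delta,\qquad\|H^\pm\|_{L^2(\gamma)}\lesssim1,\qquad|H^\pm(x)|\lesssim(\Omega+|x|)^C .$$

The construction needs three lemmas. The first provides band-limited noise that inherits moment bounds from Gaussian noise.

**Lemma 2.** *For each positive definite $B$ with $\operatorname{tr}B\le1$ there is an even Schwartz probability density $\varphi_B$, measurable in $B$, whose Fourier transform vanishes where $\zeta'B\zeta\ge4$. For all $f\ge0$ and $m\in\mathbb N$,*
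$$\int f\varphi_B\le C_m\sum_{q=2}^\infty q^{-m}\|f\|_{L^q(\gamma)}.\tag{2}$$

Call a random variable *tame* if its $L^q$-norm is at most $Cq^C$ for all $q\ge1$. Suppose $Y(\theta,\xi)\ge0$ is tame when $\xi$ is standard Gaussian and independent of $\theta$. Then
$$\int Y(\theta,\xi)\,\varphi_{B(\theta)}(\xi)\,d\xi\quad\text{is tame for any measurable choice of }B(\theta).\tag{3}$$
Indeed, by (2) its $L^{q'}$-norm is at most $C_m\sum_qq^{-m}\|Y\|_{L^{q\vee q'}}$.

The second lemma sets aside the few directions that can dominate the norm.

**Lemma 3.** *There is a subspace $V$ of codimension $k$, with orthogonal projection $\Pi_V$, such that after multiplying $A$ by a positive scalar,*
$$\sum_j|\Pi_Va_j|^p=1,\qquad\mathrm E[F(Z)^{-4}\mid\theta\cdot Z]\lesssim1\quad\text{for every unit vector }\theta.$$

We adopt this normalization, which only rescales $y$. For $z\in V^\perp$ and $s\in V$ put $e_z(s)=F(z+s)-y$. The third lemma estimates $e_z(s)$ with small relative error from band-limited observations of $s$.

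**Lemma 4.** *There are random variables $\hat e_z(s)$ and numbers $\Gamma_z(s)\ge0$, measurable in $(z,s)$, with the following properties.*

*(a) $\mathrm P\big(|e_z(s)-\hat e_z(s)|\ge|\hat e_z(s)|/10\big)\le\Gamma_z(s)$.*

*(b) $\hat e_z(s)$ is a function of $z$ and of a random vector whose density, evaluated at any point, lies in $\mathcal E(4\Omega)$ as a function of $s$. Also $\Gamma_z\in\mathcal E(8\Omega)$.*

*(c) Uniformly in $z$, $\Gamma_z(s)\lesssim(\Omega+|s|)^C$ and $\|\Gamma_z\|_{L^2(\gamma)}\lesssim1$.*

*(d) $\iint\Gamma_z(s)\,d\gamma(s)\,d\gamma(z)\lesssim\delta$.*

## Appendix B: Proofs

### B.1 Proofs for Sections 2 and 3

**Proof of Theorem 1.** By Lemma 1 it suffices to prove (ii), and we may assume that $\delta_0$ is below a small constant. For $r\le k$, use the bound $Cr^{1/4}n^{-3/2}\sum_i\mathrm E|Y_i|^3\lesssim n^{-1/2}$ over convex sets (Bentkus, 2005).

For $r>k$, apply Proposition 4 with $\Omega=c\sqrt n$, where $c$ is so small that $H^\pm\in\mathcal E(c_1\sqrt n)$. By Proposition 2,
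$$\mathrm P(F(S)\le y)-\mathrm P(F(Z)\le y)\le\mathrm EH^+(S)-\mathrm EH^+(Z)+\mathrm E(H^+-H^-)(Z)\lesssim\delta_0+n^{-1/2}.$$
The function $H^-$ gives the opposite inequality. Right-continuity covers $y=0$. ∎

**Proof of Theorem 2.** (i) Let $X_i=\xi_iZ_i$, where the $Z_i$ are standard Gaussian, the $\xi_i^2$ are uniform on $\{1/2,3/2\}$, and all variables are independent. Assumption 1 holds with $K=2$. In law, $\log T_{n,p}=\log\|Z\|_p+U$, where $U=\frac12\log(n^{-1}\sum_i\xi_i^2)$ is independent of $Z$.

Let $D_1$ be the difference of two independent copies of $\log\|Z\|_p$. Independently, let $D_2$ be the difference of two independent copies of $U$. Their characteristic functions $\chi_1,\chi_2$ take values in $[0,1]$. The Kolmogorov distance between $D_1+D_2$ and $D_1$ is at most $2\varrho_{n,p}$. The function $e^{-\lambda^2x^2/2}=\mathrm E\cos(\lambda gx)$, with $g\sim N(0,1)$, has total variation 2. Hence
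$$4\varrho_{n,p}\ge\mathrm E\big[\chi_1(\lambda g)\big(1-\chi_2(\lambda g)\big)\big].$$

Chebyshev's inequality for $\|Z\|_p^p$ shows that $\sqrt rD_1$ is tight uniformly in $r$. Also $\mathrm ED_2^2\asymp1/n$ and $\mathrm ED_2^4\lesssim1/n^2$. Take $\lambda=c\sqrt{r\wedge n}$ with $c$ small. For $|g|\le1$ we then have $\chi_1(\lambda g)\ge1/2$ and $1-\chi_2(\lambda g)\gtrsim\lambda^2g^2/n$. This proves (i).

(ii) Give $X_i$ a Rademacher first coordinate and independent $N(0,\eta^2)$ remaining coordinates. Assumption 1 holds with $K=2$. As $\eta\downarrow0$, $T_{n,p}$ converges weakly to a law with an atom of mass at least $cn^{-1/2}$, while $\widetilde T_{n,p}$ converges to a continuous law. The Kolmogorov distance is lower semicontinuous under weak convergence, so a small $\eta>0$ works. ∎

**Proof of Corollary 1.** By Pinsker's inequality, the total variation distance between $N(0,\widehat\Sigma_n)$ and $N(0,\Sigma_n)$ is at most $C\widehat\Delta$ when $\widehat\Delta\le1/2$. The same bound is trivial otherwise. Theorem 1 now gives the first claim. On $\{\widehat\Delta\le\eta\}$, the critical value lies between the quantiles of $\widetilde T_{n,p}$ of orders $1-\alpha\mp C\eta$. The law of $\widetilde T_{n,p}$ is continuous, so Theorem 1 gives the second claim. ∎

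### B.2 Proofs for Appendix A.1

**Proof of Proposition 1.** In this proof $k$ denotes a degree, and $w\cdot x$ is bilinear on $\mathbb C^r$.

**Step 1. The cumulant generating function.** Since $\|\theta\cdot Y_i\|_{\psi_1}\le K|\theta|$, the function $m_i(w)=\mathrm Ee^{w\cdot Y_i/\sqrt n}$ is holomorphic, with $|m_i-1|\le1/2$, on a ball $|w|\le c_0\sqrt n$. On this ball define
$$\Lambda(w)=\sum_i\log m_i(w)-\frac{w\cdot w}2=\sum_{k\ge3}\Lambda_k(w),$$
where $\Lambda_k$ is homogeneous of degree $k$. Then $|\Lambda|\le Cn$.

Let $\mathcal B=\{|w|\le\kappa\sqrt n\}$, where $\kappa\le c_0/4$ will be chosen below. On $\mathcal B$, Cauchy's estimates and the Schwarz lemma give
$$|\Lambda_k|+|\nabla\Lambda_k|\le Cn2^{-k},\qquad\|\nabla^2\Lambda(w)\|_{op}\le C|w|/\sqrt n,\tag{4}$$
with $C$ independent of $\kappa$. Now let $w$ be a standard complex Gaussian vector, with $\mathrm E|w|^2=r$, and let $\nu$ be its law conditioned on $\mathcal B$. We may assume $r\le\kappa^2n/4$, so that $\mathrm P(w\in\mathcal B)\ge1/2$.

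**Step 2. Second moments.** For a homogeneous polynomial $Q$ of degree $k$, let $[Q]$ be the Hilbert–Schmidt norm of its symmetric coefficient tensor. Then
$$\mathrm E|Q(w)|^2=k![Q]^2,\qquad\mathrm E|\nabla Q(w)|^2=k\,\mathrm E|Q(w)|^2,\qquad[Q_1Q_2]\le[Q_1][Q_2].$$
For an independent copy $\widetilde Y_i$,
$$\|\mathrm EY_i^{\otimes k}\|_{HS}^2=\mathrm E(Y_i\cdot\widetilde Y_i)^k\le(Ck)^k\,\mathrm E|Y_i|^k\le(Ck)^{2k}r^{k/2}.$$
So the degree-$k$ part $Q$ of $m_i$ satisfies $[Q]\le(Cr^{1/4}/\sqrt n)^k$. The same bound, with a larger $C$, holds for $\log m_i$, because $k$ has $2^{k-1}$ compositions. Therefore
$$\mathrm E|\Lambda_3(w)|^2=\frac{b_n}{6n},\qquad\big(\mathrm E|\Lambda_k(w)|^2\big)^{1/2}\le n\Big(\frac{Ck\sqrt r}n\Big)^{k/2}.$$
Sum the last bound over $4\le k\le n^{1/4}$, and use (4) for larger $k$. This gives
$$\sum_{k\ge4}\|\Lambda_k\|_{L^2(\nu)}\lesssim r/n,\qquad\|\nabla\Lambda\|_{L^2(\nu)}\lesssim\sqrt{\delta_0}.\tag{5}$$

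**Step 3. Exponential moments.** Invariance of $\nu$ under $w\mapsto e^{it}w$ gives $\mathrm E_\nu\Lambda=0$. Apply (F1) to the real and imaginary parts of $\Lambda$, and then to $|\nabla\Lambda|$. By (4) and (5),
$$\|\Lambda\|_{L^q(\nu)}\le Cq\big(\sqrt{\delta_0}+n^{-1/2}\|w\|_{L^q(\nu)}\big).$$
Hence $\|\Lambda\|_{L^8(\nu)}\lesssim\sqrt{\delta_0}$, and $\|\Lambda\|_{L^q(\nu)}\le Cq(\sqrt{\delta_0}+\kappa)$ for all $q$. Choose $\kappa$ small and then require $\delta_0$ to be small, so that $\mathrm E_\nu e^{4|\Lambda|}\le2$.

Put $f(w)=\frac12(e^{\Lambda(w)}+e^{\Lambda(-w)})-1$. The cubic term cancels at first order. Since $|e^z-1-z|\le|z|^2e^{|z|}$,
$$\|f\|_{L^2(\nu)}\le\sum_{k\ge4}\|\Lambda_k\|_{L^2(\nu)}+\|\Lambda\|_{L^8(\nu)}^2\,\|e^{|\Lambda|}\|_{L^4(\nu)}\lesssim\delta_0 .$$

**Step 4. Hermite coefficients.** The Hermite polynomials $\mathrm{He}_\alpha$ satisfy $e^{\Lambda(w)}=\sum_\alpha\mathrm E[\mathrm{He}_\alpha(S)]w^\alpha/\alpha!$. Monomials are orthogonal under $\nu$. In polar coordinates,
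$$\mathrm E\big[|w^\alpha|^2;\,w\in\mathcal B\big]=\alpha!\;\mathrm P\big(\mathrm{Gamma}(r+|\alpha|,1)\le\kappa^2n\big).$$
By Markov's inequality, this is at least $\alpha!/2$ when $|\alpha|\le\kappa^2n/4$. Thus
$$\sum_{\substack{0<|\alpha|\le\kappa^2n/4\\|\alpha|\text{ even}}}\frac{(\mathrm E\,\mathrm{He}_\alpha(S))^2}{\alpha!}\le2\|f\|_{L^2(\nu)}^2\lesssim\delta_0^2 .$$
Expand $P$ in Hermite polynomials and apply Cauchy–Schwarz. ∎

**Proof of Proposition 2.** Put $\Omega=c_1\sqrt n$ and $D=\lfloor cn\rfloor$, with $c\le1$ from Proposition 1. For a unit vector $\theta$, the Paley–Wiener–Schwartz and Phragmén–Lindelöf theorems extend $t\mapsto H(t\theta)$ to an entire function bounded by $C_mM(n+|t|)^me^{\Omega|\operatorname{Im}t|}$.

Let $P$ be the Taylor polynomial of $H$ at zero of degree less than $D$. It is even. Taylor's theorem and Cauchy's estimate on circles of radius $D/\Omega$ give
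$$|H(x)-P(x)|\le C_mM(n+|x|)^m\big(e\Omega|x|/D\big)^D .$$
A $1/2$-net of the sphere shows that $\mathrm Ee^{c\sqrt n|S|}\le5^re^{Cn}$, so $\|S\|_{L^{4n}}\le C\sqrt n$. The same holds for $Z$. For small $c_1$, the $L^2$-norms of $(H-P)(S)$ and $(H-P)(Z)$ are therefore at most $C_mMn^m2^{-D}\le C_mM/n$. Apply Proposition 1 to $P$. ∎

**Proof of Lemma 1.** We use two results.

- By van Handel (2025, Theorem 1.1), a centered vector whose unit projections have $\psi_2$-norm at most $K$ is dominated in convex order by $C_0KZ$, with $C_0$ absolute.
- By Hua et al. (2026, Proposition 3.3), a finitely supported $X$ dominated in convex order by $Z/2$ can be coupled with $Z$ so that $\mathrm E[Z\mid X]=X$ and the conditional laws of $Z$ have log-concave densities with respect to $\gamma$.

Let $X$ be the conditional expectation of $Y_i/(2C_0K)$ given a finite partition, and use this coupling. With $R=Z-X$ and $Q=\mathrm{Cov}(Z\mid X)$,
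$$0=\mathrm EZ^{\otimes3}=\mathrm EX^{\otimes3}+3\,\mathrm{Sym}\,\mathrm E[X\otimes Q]+\mathrm ER^{\otimes3},$$
where $\mathrm{Sym}$ denotes symmetrization. We have $\mathrm{Cov}(X)\preceq I$, and $Q\preceq I$ by (F1). Hence $\|\mathrm E[X\otimes Q]\|_{HS}^2\le\mathrm E\|Q\|_{HS}^2\le r$.

For unit $\theta$ and symmetric $B$, (F1) also gives
$$\big|\mathrm E[(\theta\cdot R)\,R'BR\mid X]\big|\le\mathrm{Var}(R'BR\mid X)^{1/2}\le2\|B\|_{HS}.$$
So $\|\mathrm ER^{\otimes3}\|_{HS}\le2\sqrt r$, and $\|\mathrm EX^{\otimes3}\|_{HS}\le5\sqrt r$. Refine the partition, pass to the limit in $L^3$, and average over $i$. ∎

### B.3 Proofs for Appendix A.2

**Proof of Proposition 3.** We prove (i) for $p>1$, with constants that stay bounded as $p\downarrow1$. Fatou's lemma then gives the case $p=1$. Write $F(x)=\sum_jw_j\psi(u_j\cdot x)$ with unit vectors $u_j$. Let $m=\lceil p\rceil$ and $L=\operatorname{tr}\nabla^2-x\cdot\nabla$.

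**Step 1. Quantities attached to a sublevel set.** Let $\mathcal K=\{F\le t\}$ with $t>0$, and let $\mathrm E_{\mathcal K}$ denote expectation given $Z\in\mathcal K$. Put $\alpha=\gamma(\mathcal K)$ and $\ell=\log(e/\alpha)$, and define $\Delta$ by $\gamma(F\le t-\Delta)=\alpha/2$.

The distribution function of $F(Z)$ is log-concave, so $\gamma(F\le t-j\Delta)\le2^{-j}\alpha$ for $j\ge1$. This gives the first bound below. The second follows from Hölder's inequality and (F2) with $q=2\ell$:
$$\mathrm E_{\mathcal K}(t-F)^2\lesssim\Delta^2,\qquad\mathrm E_{\mathcal K}P^2\le C_j\ell^{j}\,\mathrm EP(Z)^2\quad\text{for polynomials }P\text{ of degree }j.\tag{6}$$

Define
$$\sigma_j^2=\mathrm E_{\mathcal K}(u_j\cdot Z)^2,\qquad\bar w_j=w_j\sigma_j^{p-2},\qquad M=\sum_j\bar w_ju_ju_j' .$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $M$, and take the first coordinate along a top eigenvector. Put
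$$\lambda_\perp=\Big(\sum_{i\ge2}\lambda_i^2\Big)^{1/2},\qquad\Theta(t)=\lambda_1+\ell^{2m}\lambda_\perp .$$
By (F4) and the identity $\int_{-a}^a\psi''=2pa^{p-1}$,
$$\mathrm E_{\mathcal K}\psi''(u_j\cdot Z)\lesssim\sigma_j^{p-2}\lesssim\mathrm E_{\mathcal K}\psi''(u_j\cdot Z+v)\qquad(|v|\le c\sigma_j).\tag{7}$$

If $\mathcal K$ is replaced by a symmetric convex subset with at least half its measure, each marginal density grows by a factor of at most 2. By (F4), each $\sigma_j$ then changes by at most a constant factor. We refer to this as *stability*.

**Step 2. Proof that $\mathrm E_{\mathcal K}LF\lesssim\Theta(t)$.** Let $Q(v)=v^2+v^{2m}$. We first show that
$$\mathrm E_{\mathcal K}L\psi(u_j\cdot Z)\lesssim\sigma_j^{p-2}\,\mathrm E_{\mathcal K}LQ(u_j\cdot Z).\tag{8}$$
The conditional density of $u_j\cdot Z$ is $\phi\kappa$, with $\kappa$ even and log-concave. In particular, the absolute moments of any unit projection given $\mathcal K$ are at most the Gaussian ones. For $\chi$ equal to $\psi$ or to an even monomial, integration by parts gives
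$$\mathrm E_{\mathcal K}L\chi(u_j\cdot Z)=2\int_0^\infty\chi'\phi\,|d\kappa|.$$

If $\sigma_j<1/2$, then $\mathrm E_{\mathcal K}LQ\ge2(1-\sigma_j^2)\ge1$, and (8) follows from $L\psi\le\psi''$ and (7). If $\sigma_j\ge1/2$, then $\kappa(c)\ge\kappa(0)/2$ by (F4), and log-concavity gives
$$\kappa(0)-\kappa(c)\le2\big(\kappa(c)-\kappa(2c)\big).$$
So the integral of $\psi'\phi\,|d\kappa|$ over $[0,c]$ is bounded by a multiple of that of $Q'\phi\,|d\kappa|$ over $[c,2c]$. On $[c,\infty)$ we have $\psi'\lesssim Q'$. This proves (8).

The polynomial $LQ$ is a linear combination of $\mathrm{He}_2,\mathrm{He}_4,\dots,\mathrm{He}_{2m}$. It therefore suffices to bound $|\mathrm E_{\mathcal K}P_i|$ for $P_i=\sum_j\bar w_j\mathrm{He}_{2i}(u_j\cdot Z)$, $1\le i\le m$. The projection
$$\bar P_i=\mathrm E[P_i\mid Z_1]=\Big(\sum_j\bar w_ju_{j1}^{2i}\Big)\mathrm{He}_{2i}(Z_1)$$
satisfies $\mathrm E_{\mathcal K}|\bar P_i|\lesssim\lambda_1$. With $\rho_{jl}=u_j\cdot u_l$ and $\bar\rho_{jl}=u_{j1}u_{l1}$, Cauchy–Schwarz gives
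$$\mathrm E(P_i-\bar P_i)^2=(2i)!\sum_{j,l}\bar w_j\bar w_l(\rho_{jl}^{2i}-\bar\rho_{jl}^{2i})\lesssim\sum_{j,l}\bar w_j\bar w_l|\rho_{jl}-\bar\rho_{jl}|\big(|\rho_{jl}|+|\bar\rho_{jl}|\big)\lesssim\lambda_\perp(\lambda_1+\lambda_\perp).$$
By (6), $\mathrm E_{\mathcal K}|P_i-\bar P_i|\lesssim\ell^m\sqrt{\lambda_\perp(\lambda_1+\lambda_\perp)}\lesssim\Theta(t)$.

**Step 3. Proof that $\lambda_i\lesssim\Delta\alpha^{-2/i}$ for $i=1,2$.** Let $E$ be the span of the top $i$ eigenvectors. For $h\in E$ put
$$\mathcal K^h=\{x:x+h\in\mathcal K,\ x-h\in\mathcal K\}.$$
The function $h\mapsto\gamma(\mathcal K^h)$ is even and log-concave, and equals $\alpha$ at zero. Substitute $a=\Pi_Ex+h$ and $b=\Pi_Ex-h$, and use $\phi((a+b)/2)\ge\phi(a)\phi(b)$. This yields
$$\int_E\gamma(\mathcal K^h)\,dh\ge2^{-i}\,\mathrm E\big[\mathrm P(Z\in\mathcal K\mid\Pi_{E^\perp}Z)^2\big]\ge\alpha^2/4 .$$
If $\gamma(\mathcal K^h)<\alpha/2$ for all $|h|=R$, log-concavity bounds this integral by $C\alpha R^i$. Hence there is $h\in E$ with $|h|=c\alpha^{1/i}\le1$ and $\gamma(\mathcal K^h)\ge\alpha/2$.

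Put $h_j=u_j\cdot h$. Since $\mathcal K^h\pm h\subset\mathcal K$,
$$\alpha\sigma_j^2\ge\frac12\sum_\pm\int_{\mathcal K^h}(u_j\cdot x\pm h_j)^2\phi(x\pm h)\,dx\ge h_j^2\int_{\mathcal K^h}e^{-|x\cdot h|-1/2}\,d\gamma\gtrsim\alpha h_j^2 ,$$
where the last step is Jensen's inequality. Thus $|h_j|\lesssim\sigma_j$. Now use
$$\psi(x+a)+\psi(x-a)-2\psi(x)=\int_{-|a|}^{|a|}(|a|-|v|)\,\psi''(x+v)\,dv,$$
together with (7) for $\mathcal K^h$ and stability. We obtain
$$\lambda_i|h|^2\le\sum_j\bar w_jh_j^2\lesssim\mathrm E_{\mathcal K^h}\big[F(Z+h)+F(Z-h)-2F(Z)\big]\le2\,\mathrm E_{\mathcal K^h}(t-F)\lesssim\Delta .$$

**Step 4. Proof that $\Theta(t)\lesssim\Delta\alpha^{-2}$.** Put
$$R=\mathrm E_{\mathcal K}[(t-F)(I-ZZ')],\qquad N=\mathrm E_{\mathcal K}\nabla^2F-R .$$
By (6) and duality, $\|R\|_{HS}\lesssim\ell\Delta$. For smooth convex approximations $\Phi$ of $(t-\cdot)_+$, Gaussian integration by parts gives
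$$\mathrm E[\Phi(F)(ZZ'-I)]=\mathrm E\big[\Phi''(F)\nabla F\,\nabla F'+\Phi'(F)\nabla^2F\big]\succeq\mathrm E[\Phi'(F)\nabla^2F].$$
Passing to the limit shows that $N\succeq0$. Also $\operatorname{tr}R=\mathrm E_{\mathcal K}[Z\cdot\nabla F]$, so $\operatorname{tr}N=\mathrm E_{\mathcal K}LF\lesssim\Theta(t)$.

By (7), $cM\preceq N+R\preceq CM$. Delete the first row and column of these matrices. By Step 3, the remaining block of $N$ has operator norm at most $C\lambda_2+\|R\|_{HS}\lesssim\Delta/\alpha$. Its squared Hilbert–Schmidt norm is at most its operator norm times $\operatorname{tr}N$. Therefore
$$\lambda_\perp\lesssim\ell\Delta+\sqrt{\Theta(t)\Delta/\alpha}.$$
With Step 3, this gives $\Theta(t)\lesssim\Delta\alpha^{-2}+\ell^{2m}\sqrt{\Theta(t)\Delta/\alpha}$. Since $\ell^{4m}\lesssim1/\alpha$, the claim follows.

**Step 5. Summation over levels.** Assume $\tau\le1$. Let $y_0=\infty$. For $i\ge1$, define $y_i$ by $\gamma(F\le y_i)=2^{-i}$ and put $\Delta_i=y_i-y_{i+1}$. By log-concavity, $\Delta_i$ is non-increasing, and the density of $F(Z)$ on $I_i=(y_{i+1},y_i)$ is at most $2^{-i}/\Delta_{i+1}$.

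By integration by parts, the measure $\mathrm E[|\nabla F|^2;F\in dt]$ has density $\mathrm E[LF;F\le t]$. For $t\in I_i$, Steps 2 and 4 and stability bound this density by
$$C2^{-i}\Theta(t)\lesssim2^{-i}\Theta(y_{i+1})\lesssim2^i\Delta_{i+1}.$$
For any $\theta>0$, split $I_i$ according to whether $|t-y|\le\theta$. The contribution of $\{F\in I_i\}$ to (i) is then at most
$$C\big(\theta2^{-i}/\Delta_{i+1}+\tau^22^i\Delta_{i+1}/\theta\big).$$
The choice $\theta=\tau2^i\Delta_{i+1}$ makes this $O(\tau)$.

All but at most three intervals $I_i$ lie at distance at least $\Delta_{i+1}$ from $y$, and each of those contributes $O(\tau^22^i)$. Sum over $2^i\le1/\tau$. The remaining intervals have total probability at most $\tau$. This proves (i).

**Step 6. Proof of (ii).** By convexity,
$$|F(Z+h)-F(Z)|\le|h|\max\{|\nabla F(Z)|,|\nabla F(Z+h)|\}.$$
On the event in (ii), either $Z$ or $Z+h$ therefore lies in $\{|F-y|\le11|h||\nabla F|\}$. Apply (i) and (F3). ∎

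### B.4 Proofs for Appendix A.3

**Proof of Lemma 2.** Fix a smooth function $\chi$ that equals 1 on $[0,2]$ and 0 on $[3,\infty)$. Let $v(\zeta)$ be $\chi(\zeta'B\zeta)$ divided by its $L^2(\gamma)$-norm. By Markov's inequality, that norm is at least $2^{-1/2}$.

Each derivative tensor of $v$ is a sum of tensor products of $B\zeta$ and $B$ with bounded coefficients. On the support of $v$ we have $|B\zeta|^2\le3$, and $\|B\|_{HS}\le1$. So $\|\nabla^mv\|_{HS}\le C_m$. The decomposition $v=\sum_jv_j$ by Hermite degree therefore satisfies
$$\sum_j(j+2)^m\|v_j\|_{L^2(\gamma)}^2\le C_m .$$

Let $\mathcal F$ be the unitary Fourier transform with kernel proportional to $e^{-ix\cdot\zeta/2}$. It multiplies $v_j\sqrt\phi$ by $(-i)^j$. Define $\varphi_B=(\mathcal F(v\sqrt\phi))^2$. This is an even Schwartz probability density, and its Fourier transform is supported in $\{\zeta'B\zeta\le3\}$. By Hölder's inequality and (F2),
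$$\Big(\int f\varphi_B\Big)^{1/2}\le\sum_j\|v_j\sqrt f\|_{L^2(\gamma)}\le\sum_j\|v_j\|_{L^{2+2/(j+1)}(\gamma)}\|f\|_{L^{j+2}(\gamma)}^{1/2}\le e\sum_j\|v_j\|_{L^2(\gamma)}\|f\|_{L^{j+2}(\gamma)}^{1/2}.$$
Cauchy–Schwarz gives (2). ∎

**Proof of Lemma 3.** Choose $V$ to minimize $\sum_j|\Pi_Va_j|^p$ among subspaces of codimension $k$, and scale the minimum to 1. Let $N=F^{1/p}$. Gaussian moments of a norm are equivalent, so $\mathrm EN(\Pi_{V'}Z)\ge c$ for every $V'$ of codimension $k$.

Put $V_0=\theta^\perp$. For $1\le i<k$, let $u_i$ maximize $N$ on the unit sphere of $V_{i-1}$, and let $V_i=V_{i-1}\cap u_i^\perp$. Set $b=N(u_{k-1})$. A norming functional at $u_i$ on $V_{i-1}$ has Euclidean length at most $N(u_i)$, so it equals $N(u_i)u_i$. Thus, for $x\in V_{i-1}$,
$$N(u_i)|u_i\cdot x|\le N(x),\qquad N(\Pi_{V_i}x)\le2N(x).$$
For $x\in V_0$, the inequality $N(x)\le t$ therefore forces $|u_i\cdot x|\le2^kt/b$ for all $i<k$, and $N(\Pi_{V_{k-1}}x)\le2^kt$.

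These events are independent under $\gamma$. The function $N\circ\Pi_{V_{k-1}}$ is $b$-Lipschitz and has mean at least $c$. For small $t$, Anderson's inequality and Gaussian concentration give
$$\mathrm P(N(Z)\le t\mid\theta\cdot Z)\le\mathrm P(N(\Pi_{V_0}Z)\le t)\le(2^kt/b)^{k-1}e^{-c/b^2}\lesssim t^{k-1}.$$
Since $k-1>4p$, the claim follows. ∎

**Proof of Lemma 4.** Fix $z$. For those $j$ with $\Pi_Va_j\ne0$, put
$$w_j=|\Pi_Va_j|^p,\qquad v_j=\frac{\Pi_Va_j}{|\Pi_Va_j|},\qquad t_j(s)=\frac{a_j\cdot(z+s)}{|\Pi_Va_j|}.$$
Then $\sum_jw_j=1$, and $f(s):=F(z+s)$ equals $\sum_jw_j\psi(t_j(s))$ plus a constant.

Define $\beta(u)=(1+u^2)^{\lceil p\rceil}$ and
$$\omega(t)=\begin{cases}(\varepsilon+|t|)^{p-2},&p>1,\\ \varepsilon(\varepsilon+|t|)^{-2},&p=1.\end{cases}$$
For all real $t$ and $u$,
$$\omega(t+\varepsilon u)\le\omega(t)\beta(u),\qquad|\psi'(t+\varepsilon u)-\psi'(t)|\lesssim\varepsilon\,\omega(t)\beta(u).\tag{9}$$
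The first bound holds because $(\varepsilon+|t+\varepsilon u|)/(\varepsilon+|t|)$ lies between $(1+|u|)^{-1}$ and $1+|u|$. For the second, use the mean value theorem if $|t|\ge2\varepsilon(1+|u|)$. Otherwise bound both terms by $C(\varepsilon(1+|u|))^{p-1}$.

Finally, put
$$W(s)=\sum_jw_j\omega(t_j(s)),\qquad\pi_j(s)=w_j\omega(t_j(s))/W(s).$$

**Step 1. The estimator.** Observe $x_1=s+\varepsilon\xi_1$, where $\xi_1$ has density $\varphi_{I/r}$ on $V$. Put $g=\nabla f(x_1)$ and
$$B=\frac13\Big(\frac Ir+\sum_j\pi_j(x_1)v_jv_j'+\frac{gg'}{|g|^2}\Big),$$
omitting the last term if $g=0$. Then observe $x_2=s+\tau B^{-1/2}\xi_2$, where $\xi_2$ has conditional density $\varphi_B$. By Lemma 2, the joint density of $(x_1,x_2)$ lies in $\mathcal E(4\Omega)$ as a function of $s$.

Let $D(s)=f(s)-f(x_1)-g\cdot(s-x_1)$. Let $\bar D$ be the mean of $D$ under $N(s_*,\Sigma_*)$, where
$$\Sigma_*=\big((1+\varepsilon^{-2})I+\tau^{-2}B\big)^{-1},\qquad s_*=\Sigma_*(\varepsilon^{-2}x_1+\tau^{-2}Bx_2).$$
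Our estimate of $f(s)$ is
$$\hat f=f(x_1)+g\cdot(x_2-x_1)+\bar D .$$
Its error is $f(s)-\hat f=g\cdot(s-x_2)+(D(s)-\bar D)$. The natural scales of the two terms are
$$\eta_1=\tau|g|,\qquad\eta_2=\varepsilon\tau W(x_1).$$

**Step 2. Moments of the error.** Put
$$\beta_j=\beta(v_j\cdot\xi_1),\qquad U=\sum_j\pi_j(s)\beta_j^3\ge1,\qquad\rho=|D(s)-\bar D|/\eta_2 .$$
By (9) and Jensen's inequality,
$$U^{-1}\le\frac{W(x_1)}{W(s)}\le U,\qquad\sum_j\pi_j(x_1)\beta_j^2\le U^2 .\tag{10}$$
Also by (9), $\nabla D(s)=\varepsilon W(x_1)\sum_j\pi_j(x_1)\theta_jv_j$ for some $|\theta_j|\lesssim\beta_j$. Since $3B\succeq\sum_j\pi_j(x_1)v_jv_j'$ and $\Sigma_*\preceq\tau^2B^{-1}$, Cauchy–Schwarz gives
$$|\nabla D(s)|\lesssim\varepsilon W(x_1)U,\qquad|\Sigma_*^{1/2}\nabla D(s)|\lesssim\eta_2U .\tag{11}$$

Suppose for the moment that $s,\xi_1,\xi_2$ are independent standard Gaussian vectors. Then $U$ is tame conditionally on $s$, and the conditional law of $s$ given $(x_1,x_2)$ is $N(s_*,\Sigma_*)$. By (F1) and (11),
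$$\mathrm E[\rho^q\mid x_1,x_2]\le(C\sqrt q)^q\,\mathrm E[U^q\mid x_1,x_2].$$
So $\rho$ is tame. Using (10) twice, we also get
$$\mathrm E[W(s)\rho^q]\le\mathrm E\big[W(x_1)(U^2+\rho^{2q})\big]\le(Cq)^q\,\mathrm E[W(x_1)U^{2q}]\le(Cq)^q\,\mathrm E[W(s)U^{2q+1}].$$
Hence $\rho$ remains tame when the law of $s$ is reweighted in proportion to $W(s)$.

Return to the noise of Step 1, and let $Y(s)$ be the expectation of $(U+\rho)^6$ over that noise. Apply (3) first to $\xi_2$ and then to $\xi_1$, under each of the two laws of $s$. Uniformly in $z$,
$$\int Y^4\,d\gamma\lesssim1,\qquad\int Y^2W\,d\gamma\lesssim\overline W(z):=\int W\,d\gamma .\tag{12}$$

We also need a crude pointwise bound. By (9), for all $\tilde s\in V$,
$$|D(\tilde s)|\lesssim\varepsilon W(x_1)\,|\tilde s-x_1|\,\beta(|\tilde s-x_1|/\varepsilon).$$
Moreover $|s_*|\le|x_1|+|x_2|$, $\Sigma_*\preceq I$, $|x_2-s|\le2|\xi_2|$, and $r\le\Omega^2$. Thus $U+\rho\lesssim(\Omega+|s|+|\xi_1|+|\xi_2|)^C$, and (2) gives
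$$Y(s)\lesssim(\Omega+|s|)^C .\tag{13}$$

**Step 3. A band-limited bound on the failure probability.** Let $\tilde\psi(t)=\int\psi(t+\tau u)\varphi_1(u)\,du$, where $\varphi_1$ is the one-dimensional density of Lemma 2 with $B=1$. Define $\tilde f\in\mathcal E(2\Omega)$ by replacing each $\psi(t_j(s))$ in $f$ with $\tilde\psi(t_j(s))$. Since $\varphi_1$ is even and $\tau\le\varepsilon$, (9) gives $|\tilde\psi-\psi|\lesssim\varepsilon\tau\omega$. Therefore
$$|\tilde f(s)-f(s)|\lesssim\eta_2Q(s),\qquad Q(s):=\sum_j\pi_j(x_1)\,\beta\big(v_j\cdot(s-x_1)/\varepsilon\big)\le U.$$
For fixed $x_1$, the function $Q$ is a polynomial in $s$. Define
$$\Xi=C_1\,\frac{(\tilde f(s)-\hat f)^2+\eta_1^2+\eta_2^2Q(s)^2}{(\hat f-y)^2+\eta_1^2+\eta_2^2}.$$
For fixed $(x_1,x_2)$, this lies in $\mathcal E(4\Omega)$ as a function of $s$. Its numerator is at least $c\,[(f(s)-\hat f)^2+\eta_1^2+\eta_2^2]$. So, for a large constant $C_1$, we have $\Xi\ge1$ whenever $|f(s)-\hat f|\ge|\hat f-y|/10$.

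To bound $\Xi$ from above, put
$$R_1=1+\frac{|g\cdot(x_2-s)|}{\eta_1},\qquad R_2=U+\rho,\qquad\mu(\eta)=1\wedge\frac{\eta^2}{(f(s)-y)^2},$$
with $R_1=1$ if $g=0$. Let $i\in\{1,2\}$ maximize $\eta_iR_i$. The numerator of $\Xi$ is $O(\eta_i^2R_i^2)$, and $|f(s)-\hat f|\le2\eta_iR_i$. Hence $\Xi\lesssim R_i^2$ always, and $\Xi\lesssim\eta_i^2R_i^2/(f(s)-y)^2$ when $|f(s)-y|\ge4\eta_iR_i$. In both cases,
$$\Xi\lesssim R_1^4\mu(\eta_1)+R_2^4\mu(\eta_2).$$

Since $|B^{-1/2}g|\le\sqrt3|g|$, (2) gives $\mathrm E[R_1^4\mid\xi_1]\lesssim1$. By (10) and (11),
$$\eta_1\le\tau|\nabla F(z+s)|+C\varepsilon\tau W(s)U^2,\qquad\eta_2\le\varepsilon\tau W(s)U.$$
From now on regard $W$ and $Y$ as functions of $x=z+s$. Neither depends on $y$. The expectation $\Gamma(x;y)$ of $\Xi$ over the noise satisfies
$$\Gamma(x;y)\lesssim\Big(1\wedge\frac{\tau^2|\nabla F(x)|^2}{(F(x)-y)^2}\Big)+Y(x)\Big(1\wedge\frac{\varepsilon^2\tau^2W(x)^2}{(F(x)-y)^2}\Big).\tag{14}$$

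**Step 4. Choice of a dilation.** Let $(1+r^{-1/2})^{-1/2}\le\lambda\le1$. Run the construction at the point $\lambda x$ with level $\lambda^py$, and set
$$\hat e_z(s)=\lambda^{-p}\hat f-y,\qquad\Gamma_z(s)=\Gamma(\lambda x;\lambda^py).$$
By homogeneity, (a) and (b) hold for every such $\lambda$.

The density of $\lambda Z$ with respect to $\gamma$ is at most
$$J(x)=1+\exp\Big(\frac{r-|x|^2}{2\sqrt r}\Big).$$
Each moment of $J(Z)$ is bounded uniformly in $r$, also conditionally on one linear form in $Z$. The corresponding density ratio on $V$ likewise has bounded moments. So (c) follows from (12)–(14).

For (d), the first term of (14) contributes $O(\tau)$ for every $\lambda$, by homogeneity and Proposition 3(i). For the second term, let $\log\lambda$ be uniform on its range. Then $\lambda^py$ has density at most $C\sqrt r/t$ at the point $t$. Splitting according to whether $\lambda^py\le u/2$ gives
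$$\mathrm E_\lambda\Big[1\wedge\frac{\eta^2}{(u-\lambda^py)^2}\Big]\lesssim\frac{\sqrt r\,\eta}u\qquad(u,\eta>0).$$
After the change of measure from $\lambda Z$ to $Z$, the average contribution of the second term is therefore at most a constant times
$$\sqrt r\,\varepsilon\tau\;\mathrm E\frac{JYW}F\le\varepsilon^2\Big(\mathrm E\frac{Y^2W}{\overline W}\Big)^{1/2}\Big(\mathrm E\frac{J^2W\overline W}{F^2}\Big)^{1/2},$$
where the expectations are over $z+s\sim\gamma$. The first expectation on the right is bounded by (12). We bound the second in two cases.

- If $p\le2$, then $\omega\le1$ outside $[-1,1]$ and $\int_{-1}^1\omega\lesssim1$. Given $z$, each $t_j$ has density at most 1. Thus $\overline W\lesssim1$ and $\mathrm E\,\omega(t_j)\lesssim1$. By Lemma 3, $\mathrm E[J^2F^{-2}\mid t_j]\lesssim1$. Sum over $j$ with weights $w_j$.
- If $p>2$, then $W\lesssim1+F(x)$ and $\overline W(z)\lesssim1+F(z)\lesssim1+F(x)+F(s)$. The integrand is at most $CJ^2(1+F(x)^{-2})(1+F(s))$. Since $\sum_jw_j=1$, all moments of $F(s)$ are bounded. Apply Hölder's inequality and Lemma 3.

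The average over $\lambda$ of the integral in (d) is thus $O(\tau+\varepsilon^2)$. Fix a value of $\lambda$ at which the integral does not exceed its average. ∎

**Proof of Proposition 4.** It remains to smooth in the $k$ directions of $V^\perp$.

**Step 1. Comparing two slices.** Suppress the argument $s$. For $z,h\in V^\perp$, take independent estimators $\hat e_z$ and $\hat e_{z+h}$ from Lemma 4, and define
$$I_z=\mathrm P(\hat e_z\le0),\qquad\Psi_{z,h}=\mathrm P\big(|\hat e_{z+h}-\hat e_z|\ge|\hat e_z|/2\big)+\Gamma_z+\Gamma_{z+h}.$$
Both lie in $\mathcal E(8\Omega)$ as functions of $s$, and $|I_z-\mathbf 1\{e_z\le0\}|\le\Gamma_z$.

Outside an event of probability at most $\Gamma_z+\Gamma_{z+h}$, the ratios $e_{z+h}/e_z$ and $\hat e_{z+h}/\hat e_z$ differ by a factor between $9/11$ and $11/9$. Consequently
$$\mathbf 1\{|e_{z+h}-e_z|\ge|e_z|\}\le\Psi_{z,h}\le\mathbf 1\{|e_{z+h}-e_z|\ge|e_z|/10\}+2\Gamma_z+2\Gamma_{z+h}.\tag{15}$$
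The function $z\mapsto\int\Gamma_z\,d\gamma$ is bounded. So Proposition 3(ii), Lemma 4(d) and (F3) give, for every $v\in V^\perp$,
$$\iint\Psi_{z+v,h}(s)\,d\gamma(s)\,d\gamma(z)\lesssim\delta+|h|+|v| .\tag{16}$$

**Step 2. A pointwise inequality.** Fix an orthonormal basis $u_1,\dots,u_k$ of $V^\perp$, and put $\mathcal H_i=\{\pm2^i\tau u_l:1\le l\le k\}$. Write $x=z_0+s$ with $z_0\in V^\perp$ and $s\in V$. For $\xi\in V^\perp$ put $z=z_0+\tau\xi$.

Let $i\ge0$ be the least integer with $\sum_l|u_l\cdot\xi|\le2^i$. Then $4^i\le4k(1+|\xi|^2)$, and $\pm\tau\xi$ lie in the convex hull of $\mathcal H_i$. By convexity of $F$,
$$|F(x)-F(z+s)|\le\max_{h\in\mathcal H_i}(e_{z+h}-e_z).$$
So $\mathbf 1\{F(x)\le y\}=\mathbf 1\{e_z\le0\}$ unless $|e_{z+h}-e_z|\ge|e_z|$ for some $h\in\mathcal H_i$. With (15), this shows that for every $\xi$,
$$\big|\mathbf 1\{F(x)\le y\}-I_z(s)\big|\le(1+|\xi|^2)R_z(s),\qquad R_z:=8k\sum_{i\ge0}4^{-i}\sum_{h\in\mathcal H_i}\Psi_{z,h}.$$

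**Step 3. The approximating functions.** Let $\varphi=\varphi_{I/k}$ on $V^\perp$, and define
$$H^\pm(z_0+s)=\int\Big[I_{z_0+\tau\xi}(s)\pm(1+|\xi|^2)R_{z_0+\tau\xi}(s)\Big]\varphi(\xi)\,d\xi .$$
By Step 2, $H^-\le\mathbf 1\{F\le y\}\le H^+$. The growth bound and the $L^2(\gamma)$ bound follow from Lemma 4(c) and Minkowski's inequality.

Both $\varphi$ and $(1+|\xi|^2)\varphi$ have Fourier transforms supported in the ball of radius $2\sqrt k$. Changing the variable of integration to $z=z_0+\tau\xi$ therefore exhibits $H^\pm$ as integrals of functions in $\mathcal E((8+2\sqrt k)\Omega)$. Finally, by (16),
$$\mathrm E(H^+-H^-)(Z)\lesssim\int(1+|\xi|^2)\sum_{i\ge0}4^{-i}\big(\delta+2^i\tau+\tau|\xi|\big)\varphi(\xi)\,d\xi\lesssim\delta .$$
Since $F$ is even, we may replace $H^\pm(x)$ by $\frac12\big(H^\pm(x)+H^\pm(-x)\big)$. ∎
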